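# Failure of unique continuation and invisible Robin defects for conductivities in $W^{1,p}$, $p<d-1$

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence of $L^q$-regularization for the inverse Robin problem rests on unique continuation, and it has been stated for uniformly elliptic scalar conductivities in $H^1$. We show that in dimension three $H^1$ cannot be replaced by $W^{1,p}$ for any $p<2$, and that in higher dimensions $H^1$ is not enough. For every $d\ge3$ we construct a continuous scalar conductivity, uniformly close to $1$ and locally in $W^{1,p}$ for all $p<d-1$, for which a nonzero solution vanishes on a half-space. For a localized version of this conductivity, certain defects of a constant Robin coefficient, supported in an arbitrarily small flat patch, leave the Cauchy data unchanged. Here the ambient temperature is constant, and the bounded source and the flux are nonnegative and not both zero. The regularized solutions then converge to the wrong coefficient. The example also gives non-uniqueness in the Calderón problem when one small flat patch is inaccessible. The range $d-1\le p<d$ remains open.

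**Keywords:** Inverse Robin problem, unique continuation, Sobolev conductivity, $L^q$-regularization, partial data

**MSC 2020:** 35B60, 35R30, 65N21

## 1 Introduction

This paper asks how regular the conductivity $\alpha$ must be if the Robin coefficient $\gamma$ in

$$\begin{cases} -\nabla\cdot(\alpha\nabla u)=f & \text{in }\Omega,\\ \alpha\,\partial_n u=v & \text{on }\Gamma_c,\\ \alpha\,\partial_n u+\gamma u=\gamma u_a & \text{on }\Gamma_i\end{cases}\tag{1.1}$$

is to be determined by the values of $u$ on $\Gamma_c$. Here $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. Its boundary $\Gamma$ is the disjoint union of an accessible part $\Gamma_c$ and a nonempty, relatively open, inaccessible part $\Gamma_i$. The conductivity is a known scalar function lying between two positive constants.

In corrosion detection, the true coefficient $\widehat\gamma$ differs from a reference coefficient $\gamma^\dagger$ only on small damaged spots. To exploit this, Fan, Jiao, Lu and Sun [8] introduced, for $q\in(0,1)$ and $\lambda,\beta>0$, the functional

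$$J_{\lambda,\beta}(\gamma)=\frac12\|u(\gamma)-g^\delta\|^2_{L^2(\Gamma_c)}+\lambda\int_{\Gamma_i}|\gamma-\gamma^\dagger|^q+\frac\beta2|\gamma|^2_{H^1(\Gamma_i)},$$

where $u(\gamma)$ solves (1.1) and $g^\delta$ is a measurement with noise level $\delta$. Their reconstruction is defined as follows.

**Problem 1.1.** Minimize $J_{\lambda,\beta}$ over $\mathcal A=\{\gamma\in H^1(\Gamma_i):0<\underline\gamma\le\gamma\le\overline\gamma\}$.

In [8] it is assumed that $d\in\{2,3\}$ and $\alpha\in H^1(\Omega)$. No derivative of $\alpha$ is needed to solve (1.1). Regularity matters in [8, Remark 2.2], where the convergence of the minimizers to $\widehat\gamma$ is deduced from unique continuation. One may therefore ask how far the hypothesis $\alpha\in H^1$ can be relaxed.

By unique continuation we mean that a solution of $\nabla\cdot(\alpha\nabla u)=0$ in a domain vanishes identically if it vanishes on a nonempty open subset. In the plane this needs no regularity of $\alpha$ [1]. For $d\ge3$ it holds for Lipschitz coefficients [2], and it fails for Hölder continuous matrix coefficients by the examples of Pliś, Miller and Mandache [15–17]. For scalar conductivities, Liu [14] proved it in $C^{0,1/2}$. According to a result quoted in [5, Section 1.2], the sharp condition on a concave modulus of continuity $\omega$ is $\int_0^1\omega^{-2}=\infty$. Scalar counterexamples therefore exist below the Hölder exponent $1/2$, but this criterion says nothing about their weak derivatives.

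On the Sobolev scale, Wolff's theorem [18] gives unique continuation for $\alpha\in W^{1,d}$. Koch and Tataru [12] showed that the exponent $d$ is sharp for equations with a general drift term. Their solutions have compact support, so they cannot solve a uniformly elliptic conductivity equation. For the Calderón problem with full data, Chen, Jiang, Liu and Tao proved uniqueness in $W^{1,2}$ and non-uniqueness in $W^{1,p}$, $p<2$, in every dimension $d\ge3$ [4, 6]. For the inverse Robin problem, Baratchart, Bourgeois and Leblond [3] gave three-dimensional examples of non-uniqueness. These use a harmonic function whose Cauchy data vanish on a boundary set of positive measure and empty interior. We know of no earlier counterexample to unique continuation with a uniformly elliptic scalar conductivity in $W^{1,1}$.

We prove that, for every $d\ge3$, unique continuation fails for a continuous scalar conductivity that is uniformly close to $1$ and satisfies

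$$\frac{|\nabla\alpha|}{\log^4(e+|\nabla\alpha|)}\in L^{d-1}_{\rm loc}(\mathbb R^d)$$

(Theorem 4.1). For $d=3$ this misses the hypothesis of [8] only by a logarithm. For $d\ge4$ the conductivity belongs to $H^1_{\rm loc}$.

There are two consequences when $\Gamma_i$ contains a flat patch, however small. First, for constant $\gamma^\dagger$ and $u_a$ and bounded $f$, there are defects in the patch that do not change the data, provided that $u(\gamma^\dagger)\neq u_a$ on the patch. The solutions of Problem 1.1 then converge to the wrong coefficient (Theorem 5.2 and Corollary 5.3). Second, Dirichlet-to-Neumann measurements outside the patch do not determine the conductivity (Theorem 5.5). For $d\ge4$ this happens in $H^1$, where the full measurements do determine it [4]. We do not decide the range $d-1\le p<d$, which includes the case $d=3$, $\alpha\in H^1$ itself.

Two ideas are borrowed. Cutting off a wave where another wave dominates goes back to [15–17]. Concentrating the coefficient near the singularities of a nearly harmonic function is in the spirit of [11, 12]. In our construction the singularities lie on segments, and this is compatible with the maximum principle. The scalar conductivity is then produced by a correction argument based on Liouville's theorem.

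The paper is arranged as follows. Section 2 constructs an approximately harmonic function whose error is concentrated in thin tubes. Section 3 turns it into an exact solution. Section 4 estimates the resulting conductivity, and Section 5 contains the applications.

We write $x=(y,z)\in\mathbb R^{d-1}\times\mathbb R$ and $D=\{z>0\}$, and we assume $d\ge3$ throughout. The ball of radius $T$ about the origin is $B_T$. The dot product on $\mathbb C^d$ is bilinear. The construction depends on a large integer $M$. In Sections 2 and 3, the constants $C$ depend only on $d$ and on fixed cut-off functions, and $o(1)$ denotes a quantity that tends to zero as $M\to\infty$, uniformly in the points and indices involved.

## 2 Approximate solutions

In this section we build a function on $D$ whose frequency tends to infinity as $z\to0$. It is a sum of packets, each concentrated along a short vertical segment. A packet is very nearly harmonic outside a tube around its segment, and the tube is only slightly wider than one wavelength.

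For $j\in\mathbb Z$ let $j_*=\max\{j,M\}$ and

$$w_j=j_*^{-2},\quad k_j=e^{\sqrt{j_*}},\quad \ell_j=\log j_*,\quad N_j=k_jw_j,\quad \tau_j=\frac{\ell_j}{k_j},\quad R_j=\frac{\ell_j^2}{k_j}.\tag{2.1}$$

The numbers $w_j$, $k_j$ and $R_j$ will be the size of a packet, its frequency and the radius of its tube. They satisfy

$$\frac{w_{j+1}}{w_j},\ \frac{k_{j+1}}{k_j},\ \frac{\ell_{j+1}}{\ell_j}=1+o(1),\qquad \frac1{\ell_j}=o(1),\qquad \frac{R_j}{w_j}=o(1).\tag{2.2}$$

Thus $1/k_j\ll\tau_j\ll R_j\ll w_j$. Put $z_j=\sum_{j'\ge j}w_{j'}$. The layers $D_j=\{z_{j+1}<z\le z_j\}$ form a partition of $D$. Define $H_j$ by $H_M=0$ and $H_j-H_{j+1}=N_j$.

A *packet* is indexed by $P=(j,b)$, where $j\in\mathbb Z$ is its level and $b\in\frac{w_j}{5d}\mathbb Z^{d-1}$. When only one packet is involved, we omit the index $j$ from the quantities (2.1). We use the coordinates and cylinders

$$r=|y-b|,\qquad s=\frac{z-z_j}{w},\qquad t=\frac rw,\qquad Q_P^l=\{|s|\le l,\ t\le l\}.$$

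By (2.2), $Q_P^5\subset D$ for large $M$.

Fix a smooth function $\psi\ge\frac12$ on $[0,\infty)$ that is constant near $0$ and equals the identity on $[1,\infty)$. Put $\tilde r=R\psi(r/R)$, $\nu=(d-2)/2$ and $G(t)=t-t^2/16$. Note that $G'\ge3/8$ on $[-5,5]$. On $Q_P^5$ define

$$\varphi_P=H_j+N\big(G(s)-G(\tilde r/w)\big)-\nu\log(k\tilde r),\qquad \theta_P=N\Big(s+t-\frac{st}8\Big).$$

For $r\ge R$ we have

$$\varphi_P+\mathrm i\theta_P=F(s+\mathrm it)-\nu\log(kr),\qquad F(\zeta)=H_j+N\Big((1+\mathrm i)\zeta-\frac{\zeta^2}{16}\Big).\tag{2.3}$$

On functions of $(r,z)$ the Laplacian is $\partial_z^2+\partial_r^2+2\nu r^{-1}\partial_r$. Since $e^F$ is holomorphic, (2.3) gives

$$\Delta e^{\varphi_P+\mathrm i\theta_P}=\nu(1-\nu)r^{-2}e^{\varphi_P+\mathrm i\theta_P}\qquad(r\ge R).\tag{2.4}$$

Direct differentiation shows that on $Q_P^5$, for $1\le l\le3$,

$$\partial_z\varphi_P=k\Big(1-\frac s8\Big),\qquad \partial_z\theta_P=k\Big(1-\frac t8\Big),\qquad |\nabla^l\varphi_P|,\ |\nabla^l\theta_P|\le CkR^{1-l},\tag{2.5}$$

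where the statements about $\theta_P$ are restricted to $r\ge R/2$.

Near the axis we replace $\theta_P$ by linear phases. Let $I_P$ be the set of points $c\in\tau\mathbb Z^d\cap Q_P^5$ with $r(c)\le3R$. For $c\in I_P$ choose $\omega_c\in\mathbb R^d$ such that

$$\omega_c\cdot\nabla\varphi_P(c)=0,\qquad|\omega_c|=|\nabla\varphi_P(c)|,\tag{2.6}$$

and such that, for both signs,

$$\begin{aligned}|\omega_c\pm\omega_{c'}|&\ge c_0k&&\text{if }c'\in I_P,\ |c-c'|_\infty=\tau,\\ |\omega_c\pm\nabla\theta_P(c)|&\ge c_0k&&\text{if }r(c)\ge R/2.\end{aligned}\tag{2.7}$$

The vectors can be chosen one after another. Indeed, since $d\ge3$, the solutions of (2.6) contain a circle of radius at least $3k/8$. At each step, (2.7) excludes at most $2\cdot3^d$ balls of radius $c_0k$. These do not cover the circle if $c_0=c_0(d)>0$ is small.

Fix three smooth cut-off functions with values in $[0,1]$:

- $\chi_1=0$ on $[0,1]$ and $\chi_1=1$ on $[2,\infty)$;
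- $\chi_2\in C_c^\infty((-1,1)^d)$, with $\chi_2=1$ on $[-\frac12,\frac12]^d$;
- $\chi_3\in C_c^\infty((-4,4))$, with $\chi_3=1$ on $[-3,3]$.

The *waves* of $P$ are the functions $\operatorname{Re}(Ae^\Phi)$, extended by zero, given by

$$\begin{aligned}&\text{the radial wave:}&A&=\chi_3(s)\chi_3(t)\chi_1(r/R),&\Phi&=\varphi_P+\mathrm i\theta_P,\\ &\text{the core waves, }c\in I_P:&A&=\chi_3(s)\chi_3(t)\chi_2\big((x-c)/\tau\big),&\Phi&=\varphi_P+\mathrm i\,\omega_c\cdot x.\end{aligned}$$

Each amplitude satisfies $|\nabla^lA|\le C\tau^{-l}$ for $l\le3$. At every point of $Q_P^3$, some wave of $P$ has $A=1$.

Let $u_0$ be the sum of all waves of all packets. The sum is locally finite, so $u_0\in C^\infty(D)$. Let $S$ be the union of the axes $Q_P^5\cap\{r=0\}$. For $x\in D_j$ we define the local wavelength, size and relative error by

$$\rho(x)=\frac1{k_j},\qquad m(x)=\max\{e^{\varphi_P(x)}:x\in Q_P^5\},\qquad \varepsilon(x)=\frac1{\ell_j}\Big(1+\frac{\operatorname{dist}(x,S)}{R_j}\Big)^{-2}.$$

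The first lemma shows that a packet is cut off only where it is negligible.

**Lemma 2.1.** *Let $M$ be large, $P=(j',b)$ and $x\in D_j\cap Q_P^5$. Then $|j'-j|\le6$, and the coordinates $s,t$ of $x$ with respect to $P$ satisfy*

$$s=\frac{z-z_j}{w_j}+j'-j+o(1),\qquad \varphi_P(x)=H_j+k_j(z-z_j)-N_j\Big(\frac{s^2}{16}+G(t)+o(1)\Big).\tag{2.8}$$

*If $x\notin Q_P^3$, then $e^{\varphi_P(x)}\le e^{-N_j/4}m(x)$. Moreover, $\log m$ is locally Lipschitz in $D$, and $|\nabla\log m|\le C/\rho$ almost everywhere.*

*Proof.* For bounded $|j'-j|$, (2.2) gives

$$z_{j'}=z_j-(j'-j+o(1))w_j,\qquad H_{j'}=H_j-(j'-j+o(1))N_j.$$

In particular $z_{j'+6}<z<z_{j'-6}$ on $Q_P^5$, which proves $|j'-j|\le6$. We also have $\tilde r/w_{j'}=t+o(1)$ and $\log(k_{j'}\tilde r)=O(\log N_j)$. These relations give (2.8).

Some packet of level $j$ or $j+1$ has $|s|\le\frac12+o(1)$ and $t\le\frac1{10}$ at $x$. For this packet the last bracket in (2.8) is at most $\frac18$. If $x\notin Q_P^3$, the bracket for $P$ is at least $\frac9{16}-o(1)$. This proves the second assertion.

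It follows that only packets with $x\in Q_P^3$ attain the maximum defining $m(x)$. Hence $\log m$ is locally the maximum of finitely many smooth functions $\varphi_P$, and (2.5) gives the last assertion. □

Next we estimate $u_0$ and its Laplacian.

**Theorem 2.2.** *For large $M$ we have, in $D$,*

$$|\nabla^lu_0|\le Cm\rho^{-l}\quad(0\le l\le3),\qquad|\nabla^l\Delta u_0|\le C\varepsilon m\rho^{-2-l}\quad(l=0,1).\tag{2.9}$$

*Furthermore, $\sup_D\varepsilon=o(1)$. For each fixed $T$ and all sufficiently large $M$,*

$$x\in D,\ |x'-x|\le T\rho(x)\quad\Longrightarrow\quad x'\in D,\quad\frac{\rho(x')}{\rho(x)},\ \frac{\varepsilon(x')}{\varepsilon(x)}\in\Big[\frac12,2\Big].\tag{2.10}$$

*Proof.* The last two assertions follow from (2.2), because $T/k_j=o(R_j)$. By Lemma 2.1, each point lies in the supports of at most $C$ waves. The first bound in (2.9) therefore follows from (2.5), and it suffices to prove the second bound for a single wave of a packet $P$.

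On $D_j$ we have $\operatorname{dist}(x,S)\le w_j$, so $\varepsilon\ge\ell_j^3/(4N_j^2)\ge e^{-N_j/4}$. Outside $Q_P^3$, the bound thus follows from (2.5) and Lemma 2.1.

On $Q_P^3\cap\{r>4R\}$ only the radial wave is present, and its amplitude is $1$. Here we use (2.4), the identity $r^{-2}=k^2\ell^{-4}(R/r)^2$ and the inequality $\operatorname{dist}(x,S)\le r$.

On $Q_P^3\cap\{r\le4R\}$ we have $\varepsilon\ge1/(C\ell)$. We write

$$\Delta(Ae^\Phi)=e^\Phi\big(A\,\nabla\Phi\cdot\nabla\Phi+A\Delta\Phi+2\nabla A\cdot\nabla\Phi+\Delta A\big).$$

For a core wave, $\nabla\Phi\cdot\nabla\Phi$ vanishes at $c$ by (2.6). By (2.5) it is therefore $O(k^2\tau/R)=O(k^2/\ell)$ on the support of $A$. For the radial wave it is $O(k/R)=O(k^2/\ell^2)$ by (2.3). In both cases the bracket is $O(k^2/\ell)$ and its gradient is $O(k^3/\ell)$. This completes the proof. □

It remains to show that the waves do not cancel. For $x\in D$ put

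$$u_x(\xi)=\frac{u_0(x+\rho(x)\xi)}{m(x)},\qquad\mu_x(\xi)=\frac{m(x+\rho(x)\xi)}{m(x)}.$$

**Theorem 2.3.** *Consider any sequence of pairs $(M,x)$ with $M\to\infty$ and $x\in D$. Along a subsequence, $u_x\to u_\infty$ in $C^3_{\rm loc}(\mathbb R^d)$ and $\mu_x\to\mu_\infty$ locally uniformly. The limits have the following properties.*

(i) *The function $\mu_\infty$ is positive, $\log\mu_\infty$ is Lipschitz, and $|u_\infty|\le C\mu_\infty$.*

(ii) *The function $u_\infty$ is real and harmonic. It is a finite sum $\sum_l\kappa_le^{\zeta_l\cdot\xi}$ of at least two terms, with distinct $\zeta_l\in\mathbb C^d$ and nonzero $\kappa_l\in\mathbb C$.*

*Proof.* The convergence of $\mu_x$ and the Lipschitz bound follow from Lemma 2.1, (2.10) and the Arzelà–Ascoli theorem.

Let $x\in D_j$. At most $C$ waves have supports meeting $B(x,\tau_j)$, and (2.5) holds on this ball for each of them. Note that $\tau_j/\rho(x)\to\infty$. For each of these waves,

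$$\rho^l|\nabla^lA|=o(1)\quad(1\le l\le3),\qquad\rho^l|\nabla^l\Phi|=o(1)\quad(l=2,3).$$

Along a subsequence the number of these waves is constant. After rescaling and division by $m(x)$, and along a further subsequence, each of them converges in $C^3_{\rm loc}$ to $\operatorname{Re}(\kappa e^{\zeta\cdot\xi})$, where

$$\kappa=\lim\frac{A(x)e^{\Phi(x)}}{m(x)},\qquad\zeta=\lim\rho(x)\nabla\Phi(x).$$

By (2.5) and (2.6), $|\operatorname{Im}\zeta|\ge3/8$, so $\zeta\ne\bar\zeta$. By (2.9), the sum $u_\infty$ of these limits is harmonic and satisfies $|u_\infty|\le C\mu_\infty$.

Take a packet $P$ that attains the maximum $m(x)$, and a wave of $P$ with $A(x)=1$. Its limit has $|\kappa|=1$. Consider any other wave, belonging to a packet $P'$, whose limit has $\kappa'\ne0$. Eventually its amplitude is nonzero at $x$, and $\varphi_P(x)-\varphi_{P'}(x)$ stays bounded. We claim that $\zeta'\notin\{\zeta,\bar\zeta\}$. After passing to a subsequence, one of three cases occurs.

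*Case 1: $P'=P$.* If both waves are core waves, their centres are neighbours. The first line of (2.7) then gives $\operatorname{Im}\zeta'\ne\pm\operatorname{Im}\zeta$. If one is radial and the other has centre $c$, then $r(x)\ge R$ and $|x-c|_\infty\le\tau$. Hence $r(c)\ge R/2$ and $|\nabla\theta_P(x)-\nabla\theta_P(c)|\le Ck/\ell$. The second line of (2.7) gives the same conclusion.

*Case 2: the levels of $P$ and $P'$ differ.* By (2.8), $|s-s'|\ge1-o(1)$. By (2.5), the last components of $\operatorname{Re}\zeta$ and $\operatorname{Re}\zeta'$ differ by at least $1/8$.

*Case 3: the levels agree and $b\ne b'$.* Now $s=s'$, so (2.8) gives $G(t)-G(t')\to0$. We may thus assume that $t$ and $t'$ have a common limit $t_\infty\le5$. This limit is positive, because $t+t'\ge|b-b'|/w\ge1/(5d)$. Therefore

$$\rho\nabla_y\varphi_P(x)=-\frac{G'(t_\infty)}{t_\infty}\,\frac{y-b}{w}+o(1)$$

along the subsequence, and the same formula holds for $P'$ with $b'$ in place of $b$. Since $|b-b'|/w\ge1/(5d)$, we obtain $\operatorname{Re}\zeta\ne\operatorname{Re}\zeta'$.

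This proves the claim. After equal exponents are collected, $e^{\zeta\cdot\xi}$ and $e^{\bar\zeta\cdot\xi}$ appear in $u_\infty$ with the nonzero coefficients $\kappa/2$ and $\bar\kappa/2$. □

## 3 Correction to an exact solution

In this section we find small functions $h$ and $a$ such that $\nabla\cdot((1+a)\nabla(u_0+h))=0$. This equation reads

$$\Delta u_0+\mathcal L(h,a)+\nabla\cdot(a\nabla h)=0,\qquad\mathcal L(h,a)=\Delta h+\nabla\cdot(a\nabla u_0).\tag{3.1}$$

We first study the linear part for the limits of Theorem 2.3.

**Lemma 3.1.** *Let $u_\infty$ and $\mu_\infty$ have properties* (i) *and* (ii) *of Theorem 2.3. Then the functions $\Delta h+\nabla\cdot(a\nabla u_\infty)$ with real $h,a\in C_c^\infty(\mathbb R^d)$ are dense in $C^1_c(\mathbb R^d)$ for the norm*

$$\|g\|_*=\sup_\xi\,(1+|\xi|)^{d+1}\,\frac{|g(\xi)|+|\nabla g(\xi)|}{\mu_\infty(\xi)}.$$

*Proof.* Let $W$ be a continuous linear functional that vanishes on all these functions. By the Hahn–Banach theorem and the density of $C_c^\infty$ in $C^1_c$, it suffices to show that $W=0$ as a distribution.

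Taking $a=0$ shows that $W$ is a harmonic function. Testing against translates of a radial bump function and using the mean value property, we obtain

$$|W(\xi)|\le C_W\frac{(1+|\xi|)^{d+1}}{\mu_\infty(\xi)}.$$

Taking $h=0$ gives $\nabla u_\infty\cdot\nabla W=0$. Hence the product $\Pi=u_\infty W$ is harmonic. It grows at most polynomially, because $|u_\infty|\le C\mu_\infty$. By Liouville's theorem, $\Pi$ is a polynomial.

Suppose that $\Pi\ne0$. Choose $\xi_0,\xi_1\in\mathbb R^d$ such that $\Pi(\xi_0)\ne0$ and the numbers $\zeta_l\cdot\xi_1$ are distinct. The restriction to a line of a harmonic function on $\mathbb R^d$ extends to an entire function. So the identity $u_\infty W=\Pi$ holds at $\xi_0+t\xi_1$ for all $t\in\mathbb C$, and $t\mapsto u_\infty(\xi_0+t\xi_1)$ has only finitely many complex zeros.

By Hadamard's factorization theorem, this function is a polynomial times one exponential. But it is also a sum of at least two distinct exponentials with nonzero coefficients. This contradicts the linear independence of the functions $t^le^{\sigma t}$, $l\ge0$, $\sigma\in\mathbb C$. Thus $\Pi=0$. The zero set of $u_\infty$ is nowhere dense, so $W=0$. □

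A compactness argument makes this statement uniform.

**Lemma 3.2.** *For every $\eta>0$ there are $T$ and $M_0$ with the following property. Let $M\ge M_0$ and $x\in D$, and let $g$ be supported in $\overline B_1$ with $\|g\|_{C^{0,1/2}(\mathbb R^d)}\le1$. Then there are $h$ and $a$, compactly supported in $B_T$, such that $\|h\|_{C^{2,1/2}}+\|a\|_{C^{1,1/2}}\le T$ and the remainder $E=\Delta h+\nabla\cdot(a\nabla u_x)-g$ is of class $C^1$ with*

$$|E(\xi)|+|\nabla E(\xi)|\le\eta\,(1+|\xi|)^{-d-1}\mu_x(\xi)\qquad(\xi\in B_T).\tag{3.2}$$

*Proof.* Suppose not. Then for each $T=n\in\mathbb N$ the conclusion fails for some $M_n$, $x_n$ and $g_n$, where $M_n\ge n$ is so large that (2.10) holds with $T=n$.

Let $h_n$ be the Newtonian potential of $g_n$, multiplied by a fixed function in $C_c^\infty(B_3)$ that equals $1$ on $B_2$. By the Schauder estimates [9, Chapter 4], the $h_n$ are bounded in $C^{2,1/2}$. The functions $\tilde g_n=\Delta h_n-g_n$ are supported in $B_3\setminus B_2$, where the potential is harmonic, so they are bounded in $C^2$.

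Along a subsequence, $\tilde g_n\to\tilde g$ in $C^1$ and the conclusions of Theorem 2.3 hold. Lemma 3.1 provides $h,a\in C_c^\infty$ with

$$\|\Delta h+\nabla\cdot(a\nabla u_\infty)+\tilde g\|_*\le\eta/2.$$

The remainder of the pair $(h_n+h,a)$ is $\Delta h+\nabla\cdot(a\nabla u_{x_n})+\tilde g_n$. It is supported in a fixed ball, on which $u_{x_n}\to u_\infty$ in $C^3$ and $\mu_{x_n}\to\mu_\infty>0$ uniformly. For large $n$ this pair therefore has all the required properties, which is a contradiction. □

For a function $g$ on $D$, let $[g]_{l,x}$ be the norm of $\xi\mapsto g(x+\rho(x)\xi)$ in $C^{l,1/2}(\overline B_1)$. Define Banach spaces $\mathcal X$ and $\mathcal Y$ by the norms

$$\|(h,a)\|_{\mathcal X}=\sup_{x\in D}\Big(\frac{[h]_{2,x}}{\varepsilon(x)m(x)}+\frac{[a]_{1,x}}{\varepsilon(x)}\Big),\qquad\|g\|_{\mathcal Y}=\sup_{x\in D}\frac{\rho(x)^2[g]_{0,x}}{\varepsilon(x)m(x)}.$$

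On each ball $B(x,\rho(x))$, the functions $\rho$, $\varepsilon$ and $m$ vary by at most a factor $C$. Hence (2.9) gives

$$\begin{gathered}\|\Delta u_0\|_{\mathcal Y}\le C_0,\qquad\|\mathcal L\|_{\mathcal X\to\mathcal Y}\le C_0,\\ \|\nabla\cdot(a\nabla h')\|_{\mathcal Y}\le C_0\,(\sup\varepsilon)\,\|(h,a)\|_{\mathcal X}\|(h',a')\|_{\mathcal X},\end{gathered}\tag{3.3}$$

with $C_0$ independent of $M$.

**Lemma 3.3.** *There is a constant $C_1$ such that, for all large $M$ and every $g\in\mathcal Y$, some $(h,a)\in\mathcal X$ satisfies*

$$\|(h,a)\|_{\mathcal X}\le C_1\|g\|_{\mathcal Y},\qquad\|\mathcal L(h,a)-g\|_{\mathcal Y}\le\tfrac14\|g\|_{\mathcal Y}.$$

*Proof.* Assume that $\|g\|_{\mathcal Y}=1$. Let $\eta>0$, take $T\ge1$ from Lemma 3.2, and let $M\ge M_0$ be so large that (2.10) holds for this $T$.

Choose a maximal family of disjoint balls $B(x_n,\rho(x_n)/8)$ with $x_n\in D$. Write $\rho_n,\varepsilon_n,m_n$ for the values at $x_n$. By (2.10), the balls $B(x_n,\rho_n/2)$ cover $D$, and the balls $B(x_n,\rho_n)$ have bounded overlap. So there is a partition of unity $\{\psi_n\}$ subordinate to the latter, with $|\nabla\psi_n|\le C/\rho_n$. The functions

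$$g_n(\xi)=\frac{\rho_n^2}{\varepsilon_nm_n}(\psi_ng)(x_n+\rho_n\xi)$$

are supported in $\overline B_1$ and bounded by $C$ in $C^{0,1/2}$. Apply Lemma 3.2 at $x_n$ to $g_n/C$, and multiply the resulting functions by $C$. This gives $h_n$, $a_n$ and $E_n$. With $\xi_n=(x-x_n)/\rho_n$, put

$$h(x)=\sum_n\varepsilon_nm_nh_n(\xi_n),\qquad a(x)=\sum_n\varepsilon_na_n(\xi_n).$$

Then

$$E:=\mathcal L(h,a)-g=\sum_n\varepsilon_nm_n\rho_n^{-2}E_n(\xi_n).$$

At a point $x$, only the indices with $|\xi_n|<T$ contribute. For these, $\rho_n$ and $\varepsilon_n$ are within a factor $2$ of $\rho(x)$ and $\varepsilon(x)$, and the balls $B(x_n,\rho(x)/16)$ are disjoint. Moreover, $m_n\mu_{x_n}(\xi_n)=m(x)$. By (3.2),

$$|E|+\rho|\nabla E|\le C\eta\,\frac{\varepsilon m}{\rho^2}\sum_{|\xi_n|<T}(1+|\xi_n|)^{-d-1}\le C\eta\,\frac{\varepsilon m}{\rho^2}.$$

Hence $\|E\|_{\mathcal Y}\le C\eta$, where $C$ is independent of $\eta$, $T$ and $M$. We now fix $\eta=1/(4C)$, which also fixes $T$.

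On a ball $B(x,\rho(x))$, the number of nonzero terms in $h$ and $a$ is bounded in terms of $T$. By (2.10) and Lemma 2.1, so are the ratios of $\rho_n,\varepsilon_n,m_n$ to the values at $x$, and their reciprocals. This gives $\|(h,a)\|_{\mathcal X}\le C_1$. □

We solve (3.1) by the iteration used in Graves' open mapping theorem [10].

**Theorem 3.4.** *For all large $M$, equation (3.1) has a solution in $D$ with $\|(h,a)\|_{\mathcal X}\le2C_0C_1$. The function $u_0+h$ does not vanish identically.*

*Proof.* For $X=(h,a)$, let $\mathcal E(X)$ be the left-hand side of (3.1). By (3.3), $\mathcal E:\mathcal X\to\mathcal Y$ is continuous. Put $X_0=0$ and $X_{n+1}=X_n+Z_n$, where $Z_n$ is given by Lemma 3.3 for $g=-\mathcal E(X_n)$.

Suppose that $\|\mathcal E(X_l)\|_{\mathcal Y}\le2^{-l}C_0$ for all $l\le n$, as is true for $n=0$. Then $X_n$ and $Z_n$ have norm at most $2C_0C_1$. Expanding the quadratic term and using (3.3), we find

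$$\|\mathcal E(X_{n+1})\|_{\mathcal Y}\le\Big(\frac14+6C_0^2C_1^2\sup\varepsilon\Big)\|\mathcal E(X_n)\|_{\mathcal Y}\le\frac12\|\mathcal E(X_n)\|_{\mathcal Y}$$

for large $M$. Thus $X_n$ converges to a solution with the stated bound.

If $u_0+h$ vanished identically for a sequence $M\to\infty$, then $|u_x|\le2C_0C_1\sup\varepsilon\to0$ on $B_1$ for any choice of $x$. This contradicts Theorem 2.3 (ii). □

## 4 Failure of unique continuation

We can now prove the main result. The exponent $d-1$ appears as the codimension of the axes.

**Theorem 4.1.** *Let $d\ge3$ and $0<\eta<1$. There are real functions $\alpha\in C(\mathbb R^d)$ and $U\in C^2(\mathbb R^d)$ with the following properties.*

(i) *We have $|\alpha-1|\le\eta$ in $\mathbb R^d$, $\alpha=1$ on $\{z\le0\}$, and $\alpha\in C^1(D)$.*

(ii) *We have $\alpha\in W^{1,p}_{\rm loc}(\mathbb R^d)$ for every $1\le p<d-1$. Moreover, $|\nabla\alpha|\log^{-4}(e+|\nabla\alpha|)\in L^{d-1}_{\rm loc}(\mathbb R^d)$.*

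(iii) *The field $\alpha\nabla U$ is of class $C^1$, and $\nabla\cdot(\alpha\nabla U)=0$ in $\mathbb R^d$. The support of $U$ is $\{z\ge0\}$.*

(iv) *For $0<z\le1$,*

$$|\nabla\alpha|\le Ce^{1/\sqrt z},\qquad|U|+|\nabla U|+|\nabla^2U|\le Ce^{-1/z}.$$

*Proof.* Take $(h,a)$ from Theorem 3.4. Set $\alpha=1+a$ and $U=u_0+h$ in $D$, and $\alpha=1$ and $U=0$ elsewhere. On $D_j$,

$$|\alpha-1|\le C\varepsilon\le\frac C{\ell_j},\qquad|\nabla\alpha|\le Ck_j\varepsilon,\qquad|\nabla^lU|\le Ck_j^lm\quad(l\le2),\tag{4.1}$$

with $C$ independent of $M$. Fix $M$ so large that $|\alpha-1|\le\eta$. From now on constants may depend on $M$. Since $\ell_j\to\infty$, the function $\alpha$ is continuous across $\{z=0\}$. This proves (i).

For $j\ge M$ we have $j-1<1/z<j+1$ on $D_j$, so $k_j\le Ce^{1/\sqrt z}$ there. By (2.8), $\log m\le H_j+N_j$ on $D_j$. Since $N_{j+1}/N_j\to1$, we have $H_j=-\sum_{j'=M}^{j-1}N_{j'}\le-2N_j$ for large $j$. Thus $m\le\exp(-j^{-2}e^{\sqrt j})$ on $D_j$ for large $j$, and (iv) follows from (4.1).

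By (iv), $U\in C^2(\mathbb R^d)$ and $\alpha\nabla U\in C^1(\mathbb R^d)$, so the equation holds everywhere. In $D$ the conductivity is locally Lipschitz and $U\not\equiv0$. By unique continuation for Lipschitz coefficients [2], $U$ vanishes on no nonempty open subset of $D$. This proves (iii).

To prove (ii), fix $L\ge1$ and $j\ge M$, and put $D_j^L=D_j\cap\{|y|\le L\}$. A point of $S$ nearest to $x\in D_j^L$ is at distance at most $w_j$ from $x$. It therefore lies on the axis of a packet $(j',b)$ with $|j'-j|\le8$ and $|b|\le L+1$. There are at most $C_Lw_j^{1-d}$ such packets. Summing over them, we have

$$\varepsilon(x)^p\le\ell_j^{-p}\sum\Big(1+\frac{|y-b|}{R_j}\Big)^{-2p}.$$

For $p>(d-1)/2$, the integral of each summand over $D_j$ is $C_pw_jR_j^{d-1}$. By (4.1),

$$\int_{D_j^L}|\nabla\alpha|^p\le C_{L,p}\,w_j^{2-d}\,\ell_j^{\,2(d-1)-p}\,k_j^{\,p-(d-1)}.\tag{4.2}$$

This is summable in $j$ if $p<d-1$. Smaller exponents follow from Hölder's inequality. Since $\alpha$ is continuous and is $C^1$ off a hyperplane, its pointwise gradient is its weak gradient. Hence $\alpha\in W^{1,p}_{\rm loc}$ for all $1\le p<d-1$.

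For the last assertion we split $D_j^L$ into two parts. Where $|\nabla\alpha|\le k_j^{1/2}$, we use $|\nabla\alpha|^{d-1}\le k_j^{1/4}|\nabla\alpha|^{d-3/2}$ and (4.2) with $p=d-\frac32$. Elsewhere $\log(e+|\nabla\alpha|)\ge\sqrt j/2$, and we use (4.2) with $p=d-1$. Together these give

$$\int_{D_j^L}\frac{|\nabla\alpha|^{d-1}}{\log^{4(d-1)}(e+|\nabla\alpha|)}\le C_L\,j^{2d-4}(\log j)^d\big(k_j^{-1/4}+j^{-2(d-1)}\big).$$

The right-hand side is summable. □

**Remark 4.2.** For $d=3$, the conductivity belongs to $H^s_{\rm loc}$ for every $s<1$. Indeed, since $\alpha$ is bounded and lies in $W^{1,p}_{\rm loc}$, on bounded sets we have $\int|\alpha(x+x')-\alpha(x)|^2\,dx\le C_p|x'|^p$ for all $1\le p<2$ and $|x'|\le1$.

**Remark 4.3.** For a single exponent $p\in(\frac{d-1}2,d-1)$, unique continuation also fails for some $\alpha\in C^{0,\sigma}\cap W^{1,p}_{\rm loc}$, whenever

$$0<\sigma<\frac{d-1-p}{2(d-1)-p}.$$

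To see this, take $\ell_j=k_j^\sigma$. Sections 2 and 3 use $\ell_j$ only through (2.2), which still holds because $\sigma<1/2$. The power of $k_j$ in (4.2) remains negative. By (4.1), $|\alpha-1|\le C\rho^\sigma$ and $|\nabla\alpha|\le C\rho^{\sigma-1}$. Extend $\rho$ by zero outside $D$. The Hölder estimate follows from the second bound if $|x-x'|\le\max\{\rho(x),\rho(x')\}$, and from the first bound otherwise.

## 5 Invisible defects and $L^q$-regularization

In this section we return to (1.1). Let $B$ be a ball centred on $\Gamma$ such that $\Omega\cap B$ is a half-ball and $\Gamma\cap B\subset\Gamma_i$. For the polyhedral domains considered in [8], such balls exist with arbitrarily small radius. We choose coordinates in which $B$ is centred at $0$ and $\Omega\cap B=B\cap\{z<0\}$.

We first move the example of Theorem 4.1 into $B$.

**Lemma 5.1.** *For every $0<\eta<1$ there are $\alpha\in C(\overline\Omega)\cap\bigcap_{1\le p<d-1}W^{1,p}(\Omega)$ and a nonzero $U\in C^2(\overline\Omega)$ such that*

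$$|\alpha-1|\le\eta,\qquad\alpha\nabla U\in C^1(\overline\Omega),\qquad\nabla\cdot(\alpha\nabla U)=0\ \text{ in }\Omega,$$

*and $\alpha=1$ outside a compact subset of $B$. The function $U$ is supported in a cap $\overline{B^*}\cap\{z\le0\}\subset B$, where $B^*$ is an open ball. On $B^*\cap\{z\le0\}$ the function $\alpha$ is of class $C^1$ and, with $d_*=\operatorname{dist}(\cdot,\partial B^*)$,*

$$|\nabla\alpha|\le Ce^{C/\sqrt{d_*}},\qquad|U|+|\nabla U|+|\nabla^2U|\le Ce^{-1/(Cd_*)}.\tag{5.1}$$

*Proof.* Let $\alpha_1,U_1$ be given by Theorem 4.1 with $\eta/2$ in place of $\eta$. Take a small $\kappa>0$ with $B_{3\kappa}\subset B$. Let $e_d$ be the last unit vector, and put

$$x^*=(1-\kappa^2)e_d,\qquad B^*=B\big(x^*-\tfrac12e_d,\tfrac12\big),\qquad K(x)=-\frac{x-x^*}{|x-x^*|^2}-e_d.$$

Then

$$K(x)\cdot e_d=\frac{\frac14-|x-x^*+\frac12e_d|^2}{|x-x^*|^2},$$

so $K$ maps $B^*$ onto $D$. The cap $\overline{B^*}\cap\{z\le0\}$ has nonempty interior and lies in $\overline B_\kappa$. On the cap, $K\cdot e_d$ is comparable to $d_*$.

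The map $K$ is conformal with factor $|x-x^*|^{-2}$. Hence $U_1\circ K$ solves the conductivity equation with coefficient $\tilde\alpha=|x-x^*|^{4-2d}\,\alpha_1\circ K$ away from $x^*$. For small $\kappa$ we have $|\tilde\alpha-1|\le\eta$ on $B_{3\kappa}$.

Choose $\chi\in C_c^\infty(B_{3\kappa})$ with $0\le\chi\le1$ and $\chi=1$ on $B_{2\kappa}$. Put $\alpha=1+\chi(\tilde\alpha-1)$. Let $U=U_1\circ K$ in $\overline\Omega\cap B$ and $U=0$ elsewhere. Since $\alpha=\tilde\alpha$ near the support of $U$, all assertions follow from Theorem 4.1. □

Non-uniqueness is obvious on any open part of $\Gamma_i$ where $u=u_a$, because $\gamma$ drops out of the boundary condition there. The next theorem excludes this degeneracy on the patch. The conductivity in it does not depend on the data.

**Theorem 5.2.** *Let $d\ge3$, and let $\alpha$ be as in Lemma 5.1. Let $f\in L^\infty(\Omega)$ and $v\in L^2(\Gamma_c)$, and let $u_a\in\mathbb R$ and $\gamma^\dagger\in(\underline\gamma,\overline\gamma)$ be constants. Assume that*

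$$u(\gamma^\dagger)\ne u_a\quad\text{at every point of }\Gamma\cap B.\tag{5.2}$$

*Then there are $t_0>0$ and pairwise distinct coefficients $\gamma_t\in\mathcal A$, $|t|<t_0$, such that $\gamma_0=\gamma^\dagger$, $\gamma_t-\gamma^\dagger\in C^1_c(\Gamma\cap B)$ and*

$$u(\gamma_t)=u(\gamma^\dagger)\quad\text{outside a compact subset of }B.$$

*In particular, all $\gamma_t$ have the same Cauchy data on $\Gamma_c$. Condition (5.2) holds whenever $f\ge0$ and $v\ge0$ are not both zero.*

*Proof.* Put $V=u(\gamma^\dagger)-u_a$. For $\phi\in C_c^\infty(B)$ we have $\int_\Gamma V\phi=\int_\Omega\partial_z(V\phi)$, and hence

$$\int_{\Omega\cap B}\big(\alpha\nabla V\cdot\nabla\phi+\gamma^\dagger V\partial_z\phi+\gamma^\dagger\phi\,\partial_zV\big)=\int_{\Omega\cap B}f\phi.$$

The even reflection of $V$ therefore solves a uniformly elliptic equation in $B$ with bounded coefficients and bounded right-hand side. It is continuous by [9, Theorem 8.22], so (5.2) is meaningful.

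Suppose that $f,v\ge0$ are not both zero. Then $V\not\equiv0$, and testing (1.1) with the negative part of $V$ gives $V\ge0$. The weak Harnack inequality [9, Theorem 8.18], applied in $\Omega$ and then to the reflection in $B$, gives $V>0$ on $\Gamma\cap B$. This proves the last assertion.

Now assume (5.2). Let $U$ be as in Lemma 5.1, and put $W=\alpha\,\partial_nU+\gamma^\dagger U$ on $\Gamma_i$. Green's formula gives

$$\int_{\Gamma_i}WU=\int_\Omega\alpha|\nabla U|^2+\gamma^\dagger\int_{\Gamma_i}U^2>0,$$

so $W\not\equiv0$. For small $|t|$, the function $V+tU$ is bounded away from zero on the flat face of the cap. Define

$$\gamma_t=\gamma^\dagger-\frac{tW}{V+tU}$$

on this face, and $\gamma_t=\gamma^\dagger$ on the rest of $\Gamma_i$. For small $|t|$ we have $\underline\gamma\le\gamma_t\le\overline\gamma$. On $\Gamma_i$,

$$\alpha\,\partial_n(V+tU)+\gamma_t(V+tU)=(\alpha\,\partial_nV+\gamma^\dagger V)+tW-tW=0.$$

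Since $U$ vanishes near $\Gamma_c$, it follows that $u(\gamma_t)=u(\gamma^\dagger)+tU$. The coefficients are pairwise distinct because

$$\gamma_t-\gamma_{t'}=\frac{(t'-t)\,WV}{(V+tU)(V+t'U)}$$

on the flat face.

It remains to check the regularity of $\gamma_t$. Let $x\in B^*\cap\{z=0\}$, and put $\varrho=C_2^{-1}\exp(-C_2/\sqrt{d_*(x)})$ with a large constant $C_2$. Then $\varrho\le d_*(x)/2$. By (5.1), $\varrho|\nabla\alpha|\le1$ on the half-ball of radius $\varrho$ about $x$.

We rescale this half-ball to unit size and use the boundary Schauder estimate for the conormal problem [13, Chapter 5]. For a uniformly elliptic Lipschitz conductivity, a bounded constant Robin coefficient and a bounded source, it states that a weak solution is $C^1$ up to the flat boundary. It also bounds the gradient on the half-ball of radius $\frac12$ by a constant times the sup norms of the solution and the source. Since $V$ is bounded on the cap, we obtain

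$$|\nabla V(x)|\le C/\varrho\le Ce^{C_2/\sqrt{d_*(x)}}.$$

Together with (5.1), this shows that $W/(V+tU)$ is $C^1$ on $B^*\cap\{z=0\}$, and that it tends to zero with its tangential gradient as $d_*\to0$. Hence $\gamma_t-\gamma^\dagger\in C^1_c(\Gamma\cap B)$, and $\gamma_t\in\mathcal A$. □

For Problem 1.1 this has the following consequence.

**Corollary 5.3.** *In the setting of Theorem 5.2, let the true coefficient be $\widehat\gamma=\gamma_t$ with $t\ne0$, and let $\|g^\delta-u(\widehat\gamma)\|_{L^2(\Gamma_c)}\le\delta$. For all $q\in(0,1)$ and $\lambda,\beta>0$, every minimizer $\gamma^*$ of Problem 1.1 satisfies*

$$\|\gamma^*-\gamma^\dagger\|^2_{L^2(\Gamma_i)}\le(\overline\gamma-\underline\gamma)^{2-q}\,\frac{\delta^2}{2\lambda}.$$

*Hence, if $\delta^2/\lambda\to0$, as under the parameter rule of* [8, Remark 2.2], *the minimizers converge in $L^2(\Gamma_i)$ to $\gamma^\dagger\ne\widehat\gamma$.*

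*Proof.* The coefficient $\gamma^\dagger$ is constant, and $u(\gamma^\dagger)=u(\widehat\gamma)$ on $\Gamma_c$. Therefore

$$\lambda\int_{\Gamma_i}|\gamma^*-\gamma^\dagger|^q\le J_{\lambda,\beta}(\gamma^*)\le J_{\lambda,\beta}(\gamma^\dagger)\le\frac{\delta^2}2.$$

The bound $|\gamma^*-\gamma^\dagger|\le\overline\gamma-\underline\gamma$ completes the proof. □

**Remark 5.4.** A different penalty cannot repair this failure. The exact data of $\gamma^\dagger$ and $\widehat\gamma$ agree, so every reconstruction method has an error of at least $\frac12\|\widehat\gamma-\gamma^\dagger\|_{L^2(\Gamma_i)}$ for one of them.

In the opposite direction, suppose that $\alpha\in W^{1,d}(\Omega)$ and that $\Gamma_c$ has nonempty interior. If two solutions have the same Cauchy data, their difference extends by zero to a solution across a piece of $\Gamma_c$. By Wolff's theorem [18] it vanishes identically. The two Robin coefficients then agree almost everywhere on $\{u\ne u_a\}$. The critical Sobolev exponent for this uniqueness property thus lies in $[d-1,d]$.

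Finally, we consider the Dirichlet-to-Neumann map $\Lambda_\alpha:H^{1/2}(\Gamma)\to H^{-1/2}(\Gamma)$. We use the multiplier argument by which Daudé, Kamran and Nicoleau [7] derived anisotropic non-uniqueness from Miller's example.

**Theorem 5.5.** *Let $d\ge3$, and let $B$ be a ball centred on $\Gamma$ such that $\Omega\cap B$ is a half-ball. There are two distinct positive conductivities $\alpha,\alpha'\in C(\overline\Omega)\cap\bigcap_{1\le p<d-1}W^{1,p}(\Omega)$, both equal to $1$ outside $B$, such that*

$$\langle\Lambda_\alpha\phi_1,\phi_2\rangle=\langle\Lambda_{\alpha'}\phi_1,\phi_2\rangle$$

*for all $\phi_1,\phi_2\in H^{1/2}(\Gamma)$ that vanish on $\Gamma\cap B$. For $d\ge4$, both conductivities belong to $H^1(\Omega)$.*

*Proof.* Take $\alpha$ and $U$ from Lemma 5.1. Let $\Theta=1+tU$, where $t\ne0$ is so small that $\Theta\ge\frac12$, and put $\alpha'=\Theta^2\alpha$. Let $u$ solve $\nabla\cdot(\alpha\nabla u)=0$ with trace $\phi_1$. Then $u/\Theta$ also has trace $\phi_1$. For every $\phi\in H^1(\Omega)$ with trace $\phi_2$,

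$$\int_\Omega\alpha'\nabla\frac u\Theta\cdot\nabla\phi=\int_\Omega\alpha\nabla u\cdot\nabla(\Theta\phi)-t\int_\Omega\alpha\nabla U\cdot\nabla(u\phi).$$

The first term on the right is $\langle\Lambda_\alpha\phi_1,\phi_2\rangle$, because $\Theta\phi$ has trace $\phi_2$. The last integral equals $\int_\Gamma\alpha\,\partial_nU\,\phi_1\phi_2=0$. The choice $\phi_2=0$ shows that $u/\Theta$ is the solution for $\alpha'$. A general $\phi_2$ then gives the claimed identity. □

## 6 Conclusion

For $d\ge3$, unique continuation fails for a continuous, nearly constant scalar conductivity that lies locally in $W^{1,p}$ for every $p<d-1$. Such a conductivity can hide a Robin defect in an arbitrarily small flat patch. The convergence statement for $L^q$-regularization in [8] therefore extends neither to $W^{1,p}$ conductivities with $p<2$ in dimension three nor to $H^1$ conductivities in higher dimensions. For $d\ge4$, uniqueness in the Calderón problem for $H^1$ conductivities is also lost when one small flat patch is inaccessible. We have not determined whether unique continuation holds for uniformly elliptic scalar conductivities in $W^{1,p}$ with $d-1\le p<d$.
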